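# Sample-Optimal Tukey Depth Mechanisms in Time $2^{\gamma d}\,\mathrm{poly}(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey depth mechanisms privately estimate the mean of a Gaussian with unknown covariance from nearly the fewest possible samples. Known implementations take time $n^{O(d^2)}$, or about $n^d$ with approximate volumes. We attain the same accuracy and robustness in time $2^{\gamma d}\,\mathrm{poly}(n)$ for every constant $\gamma>0$, under pure or approximate differential privacy. The main tool is a random Tukey depth that has sensitivity one and is affine-invariant in distribution. Its directions are selected by the data from a Poisson process. We also prove that mechanisms of this kind need exponentially many directions to be optimal, and that the usual data-independent directions can fail on ill-conditioned Gaussians.

## I. Introduction

A basic problem in private statistics is to estimate $\mu$ from $n$ samples of $\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$ when $\Sigma$ is unknown. The natural measure of error is the *Mahalanobis norm*
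$$\|\hat\mu-\mu\|_\Sigma=\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2 .$$

The best known sample bounds come from the exponential mechanism over Tukey depth. Brown and Zakynthinou [1] prove that one version, BoxEM, achieves error $O(\alpha)$ with probability $1-\beta$ under pure $\varepsilon$-differential privacy when
$$n\gtrsim \frac{d+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\alpha\varepsilon\beta)}{\alpha\varepsilon}+\frac{d\log(dR/\alpha)}{\varepsilon}.\tag{1}$$
They assume $\mu\in[-R/2,R/2]^d$, $\mathbb I\preceq\Sigma\preceq\kappa\mathbb I$ and $R\gg\sqrt\kappa$. The restricted exponential mechanism (REM) of [2] needs no such bounds. It is $(\varepsilon,\delta)$-private, and its last term is $\log(1/\delta)/\varepsilon$.

This paper reduces the time needed to obtain these guarantees.

### A. Background: Exact and Random Tukey Depth

The Tukey depth of $y$ is the least number of data points in a closed halfspace containing $y$. Its level sets are polytopes bounded by hyperplanes through $d$ data points. The exact implementation in [1] takes time $n^{O(d^2)}$. Approximate volumes reduce this to about $n^d$ [1], [3]. In both cases the base of the exponential grows with $1/\alpha$, $1/\varepsilon$ and $\log R$.

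For speed, [1] also uses *random Tukey depth* [4], which examines only $k$ uniformly random directions. This depth is not affine-invariant, and (1) is not proved for it.

### B. Our Contributions: Optimal Accuracy with an Arbitrarily Small Exponent

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $\alpha,\varepsilon\in(0,1]$, $\beta,\delta\in(0,\frac12]$, $R\ge1$ and $\sqrt{\log(ed)/d}\le\gamma\le1$. Put $\Gamma=d\log(2dR)$ for Algorithm 1 and $\Gamma=d+\log(1/\delta)$ for Algorithm 2. Suppose*
$$n\ge C\left(\frac{d+\gamma^{-1}\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\sqrt\gamma\,\alpha\varepsilon}+\frac{\log(e/\gamma)}{\gamma^2}\cdot\frac{\Gamma+\log(1/\beta)}{\varepsilon}\right).\tag{2}$$

1. *Algorithm 1 is $\varepsilon$-differentially private, and Algorithm 2 is $(\varepsilon,\delta)$-differentially private.*
2. *On every input, both run in expected time $2^{O(\gamma d)}\,\mathrm{poly}(n)$.*
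3. *Let the input be an $\eta$-corruption of a sample from $\mathcal N(\mu,\Sigma)^{\otimes n}$, with $\Sigma\succ0$ and $\eta\le c\min\{\sqrt\gamma\,\alpha,\ \gamma^2/\log(e/\gamma)\}$. For Algorithm 1, assume also that $\mu\in[-R/2,R/2]^d$ and $\Sigma\succeq\mathbb I$. Then $\|\hat\mu-\mu\|_\Sigma\le\alpha$ with probability at least $1-\beta$.*

For constant $\gamma$, the bound (2) is at most a constant times (1), or its REM analogue. For constant $\gamma$ and $\beta$, it matches the lower bounds recalled in [1], [5]. The theorem and its proof give three running times.

1. **Any base above one.** The optimal sample size is attained in time $O(1.001^d)\,\mathrm{poly}(n)$, and likewise for any other base above one. Take $\gamma$ to be the larger of a small constant and $\sqrt{\log(ed)/d}$.
2. **Subexponential time.** Any unbounded factor in the sample size, however slowly growing, permits time $2^{o(d)}\,\mathrm{poly}(n)$.
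3. **Near-linear time in fixed dimension.** Algorithm 1 has an exact implementation, with no Markov chains or volume estimates, in expected time $(2d)^{O(d)}\,n\log n\log(1/\beta)$ (Corollary 6).

Our second theorem shows why the directions must be numerous and must depend on the data. A *$k$-direction mechanism* samples from $[-R,R]^d$, with $R\ge 1$, with density proportional to $e^{-\varepsilon q(y)}$, where
$$0\le q(y)\le\max_{v\in D}\Big|\#\{i\in\mathcal I:\langle x_i,v\rangle<\langle y,v\rangle\}-|\mathcal I|/2\Big|.$$
Here $\mathcal I\subseteq[n]$ is fixed and $D$ is a set of at most $k$ unit vectors. BoxEM with random depth, using both orientations of each direction, is an example.

**Theorem 2.** *Consider a $k$-direction mechanism with $\varepsilon\le1$.*

*(a) Let $d/\varepsilon\le n\le d/\varepsilon^2$, and let $D$ depend on the data arbitrarily. On $\mathcal N(0,\mathbb I)$, with probability at least $0.9$, the error is $\Omega\big(\frac{d}{\varepsilon n}\sqrt{d/\log(k+d)}\big)$.*

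*(b) Fix $d\ge2$ and let $R\to\infty$, with $n=o(\log^2R)$ and $k\le R^{(d-1)/4}$. Suppose $D$ is independent of the data. For all large $R$, there is a covariance $\mathbb I\preceq\Sigma\preceq R\,\mathbb I$ such that the Mahalanobis error on $\mathcal N(0,\Sigma)$ exceeds $1$ with probability at least $0.9$.*

For constant $\beta$, our depth uses $2^{O(\gamma d)}$ directions. By (a), the factor $\gamma^{-1/2}$ in the middle term of (2) is therefore sharp for this class. The conclusions of [1] suggest that $\Omega(d)$ random directions give Mahalanobis accuracy. By (b), this does not hold uniformly over $\Sigma$ at the sample size (1).

## II. Preliminaries

Two datasets in $(\mathbb R^d)^n$ are *adjacent* if they differ in at most one entry. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(x)\in S]\le e^\varepsilon\Pr[\mathcal A(x')\in S]+\delta$ for all adjacent $x,x'$ and all events $S$. We omit $\delta$ when it is zero. An *$\eta$-corruption* of $x$ changes at most $\eta n$ entries, chosen with full knowledge of $x$.

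As in [3], we count arithmetic operations on real numbers. Elementary functions and draws from standard univariate distributions have unit cost. We write $B$ for the Euclidean unit ball, $\omega_d$ for its volume and $\Phi$ for the standard normal distribution function. A *convex body* is a closed convex set of finite positive volume.

We use the following standard facts.

**(F1)** Let $M$ be the centered scatter matrix of $f+1>d$ independent standard Gaussian vectors. For fixed $v\ne0$, we have $v^\top Mv/\|v\|^2\sim\chi^2_f$. Also, $\det M$ is distributed as a product of independent variables $\chi_f^2,\dots,\chi^2_{f-d+1}$. Finally, $\Pr[\chi_f^2>f+2\sqrt{fu}+2u]\le e^{-u}$ [6].

**(F2)** The empirical distribution function of $N$ i.i.d. real variables is uniformly within $u$ of the true one, except with probability $2e^{-2Nu^2}$ [7].

**(F3)** If $P,Q$ are origin-symmetric convex sets, then $\mathrm{Vol}((z+P)\cap Q)\le\mathrm{Vol}(P\cap Q)$ for every $z$ (Anderson's inequality).

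**(F4)** A linear program with $K$ constraints and $d$ variables can be solved in expected time $O(d^2K)+e^{O(\sqrt{d\log(ed)})}$ [8].

**(F5)** Suppose a convex body is given by a membership oracle and by inner and outer balls with ratio of radii $\varrho$. We can estimate its volume within a factor $e^{\pm u}$, except with probability $\xi$. We can also sample within total variation $\xi$ of its uniform distribution. Both tasks take $\mathrm{poly}(d,\log\varrho,1/u,\log(1/\xi))$ operations and oracle calls [9].

## III. Related Work

The exponential mechanism over Tukey depth was used in [3] to find interior points, and in [2], [10] to estimate means. The closest work to ours is [1]. Our level-set sampler follows [1], [3]. Our propose-test-release (PTR) check [11] adapts the volume-ratio tests of [1], [2], [12].

Polynomial-time estimators pay a price in samples when $\Sigma$ is unknown. Those of [13], [14] satisfy only approximate privacy and use at least $d\log(1/\delta)/\varepsilon$ samples. The estimator of [5] allows pure privacy and corruptions, but uses at least $d^2/\alpha^2$ samples. Statistical query and low-degree lower bounds suggest that, at a constant corruption rate, polynomial time requires about $d^2$ samples [15]. We therefore do not expect the guarantees of Theorem 1 to be attainable in polynomial time.

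We stabilize the choice of directions by taking the size of a smallest hitting set of a family of subsamples. This device is due to Steinke and Steinke [16], building on [17]. Afzali, Ashtiani and Smith [18] use a related deletion-based depth for vector-valued functions. Disjoint blocks come from sample-and-aggregate [19]. Sharing a Poisson process among many distributions is a known coupling technique [20]. Mixing with a uniform distribution to restore pure privacy is also standard. What is new here is the use of these tools to select directions, which keeps the depth affine-invariant and its level sets simple.

Briend, Lugosi and Oliveira [21] study how many random directions are needed to approximate depth *values*. Theorem 2 concerns the error of the resulting mechanism.

## IV. Our Mechanisms

No probability distribution on directions is invariant under all linear maps. However, a homogeneous Poisson process on $\mathbb R^d$ is invariant under all volume-preserving linear maps, and this is enough. The process has infinitely many points. We let subsamples nominate those along which they have small variance, and we limit each point's influence according to how firmly it is nominated.

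### A. An Affine-Invariant Random Depth

Set
$$t=\gamma d,\qquad \Lambda=\log(e/\gamma),\qquad \lambda=\log(100/\beta),\qquad \varepsilon_0=\varepsilon/8,$$
$$m=\lceil32d/\gamma\rceil,\quad s=\lceil t/\Lambda\rceil,\quad b=\lfloor n/(2m)\rfloor,\quad H=b(s+1),\quad p=\lfloor H/32\rfloor,$$
$$k=e^{20t}(1+\lambda/d),\qquad a=8\sqrt{n(t+\lambda)}+28d/\varepsilon_0 .$$

Split the first $bm$ indices into $b$ *blocks* of size $m$. Let $\mathcal I$ be the set of remaining indices, and let $N=|\mathcal I|\ge n/2$. A *panel* is a set of $m-s$ indices from one block. Each block has $J=\binom ms$ panels.

For a panel $A$ with sample mean $\bar x_A$, put
$$M_A=\sum_{i\in A}(x_i-\bar x_A)(x_i-\bar x_A)^\top,\qquad E_A=\{v:\ v^\top M_Av\le(\det M_A)^{1/d}\}.$$
If $M_A$ is singular, set $E_A=\emptyset$ instead. Otherwise $E_A$ has volume exactly $\omega_d$. We say that $A$ *nominates* $v$ if $v\in E_A$.

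The *support* $h_x(v)$ is the smallest size of a set of indices that meets every panel nominating $v$. It is a sum of contributions from the blocks. A block contributes at most $s+1$, with equality if all its panels nominate $v$.

Let $\Pi$ be a Poisson process on $\mathbb R^d$ of intensity $k/\omega_d$, independent of the data. Define
$$g_x(v,y)=\#\{i\in\mathcal I:\langle x_i,v\rangle<\langle y,v\rangle\}-\lfloor N/2+a\rfloor,$$
$$q_x(y)=\max\Big\{0,\ \sup_{v\in\Pi}\min\big\{g_x(v,y),\ h_x(v)-\lfloor H/2\rfloor\big\}\Big\}.$$
The score $q_x$ takes values in $\{0,\dots,H\}$ and is small at deep points. It depends on $\Pi$ only through the finite set
$$D_x=\{v\in\Pi:h_x(v)>H/2\}.$$
For integers $\ell\ge0$, write $Y_\ell(x)=\{y:q_x(y)\le\ell\}$. Then $y\in Y_\ell(x)$ exactly when
$$\#\{i\in\mathcal I:\langle x_i,v\rangle<\langle y,v\rangle\}\le \tfrac N2+a+\ell\quad\text{for all }v\in\Pi\text{ with }h_x(v)>\tfrac H2+\ell.\tag{3}$$
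Each condition is vacuous or bounds $\langle y,v\rangle$ by an order statistic. Thus $Y_\ell(x)$ is an intersection of at most $|D_x|$ halfspaces.

**Lemma 3.** *For fixed $\Pi$ and adjacent $x,x'$, we have $|q_x-q_{x'}|\le1$, so $Y_\ell(x)\subseteq Y_{\ell+1}(x')$. For every invertible affine map $F$, the random functions $q_{F(x)}\circ F$ and $q_x$ have the same law.*

*Proof.* Suppose $x,x'$ differ at index $i$. A hitting set for $x$, with $i$ added, is a hitting set for $x'$, and conversely. So $h$ changes by at most one, as does $g$. Minima and suprema preserve this bound.

Let $T$ be the linear part of $F$, so that $M_A$ becomes $TM_AT^\top$. Replacing $v$ by $|\det T|^{1/d}T^{-\top}v$ preserves all nominations and all counts. This map preserves volume, and hence the law of $\Pi$. ∎

### B. Sampling and the PTR Check

Given a domain $\Omega$ and a top level $L$, let $S_\ell=Y_\ell(x)\cap\Omega$. Our target $\pi_x$ has density proportional to
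$$e^{-\varepsilon_0q_x}\mathbf 1_{S_L}=\sum_{\ell=0}^Lc_\ell\mathbf 1_{S_\ell},$$
where $c_\ell=(1-e^{-\varepsilon_0})e^{-\varepsilon_0\ell}$ for $\ell<L$ and $c_L=e^{-\varepsilon_0L}$.

Call a family of volume estimates *accurate* if each is within a factor $e^{\pm\varepsilon_0/4}$ of the truth. The procedure $\mathsf{Sample}(\Omega,L,\xi)$ computes estimates $\hat V_\ell$ of $\mathrm{Vol}(S_\ell)$ that are accurate except with probability $\xi$. It picks $\ell$ with probability proportional to $c_\ell\hat V_\ell$. It then draws a point within total variation $\xi$ of uniform on $S_\ell$.

**Algorithm 1 (box version).** Let $\mathcal G$ be a grid containing a point within Euclidean distance $1/n$ of each point of $[-R,R]^d$, with $\log|\mathcal G|=O(d\log(2ndR))$. Put $\xi=\varepsilon e^{-\lambda}/(5|\mathcal G|)$.

1. With probability $e^{-\lambda}$, return a uniform point of $\mathcal G$.
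2. Otherwise generate $D_x$, run $\mathsf{Sample}([-R,R]^d,H,\xi)$, and return the nearest point of $\mathcal G$.

**Algorithm 2 (restricted version).** Put $\xi=\delta e^{-\lambda}$.

1. Generate $D_x$. For each $\ell\le6p$ such that $Y_\ell(x)$ is a convex body, compute an estimate $\hat V_\ell$ of its volume. Make these accurate except with probability $\xi$.
2. Let $j(x)$ be the largest $j\in\{1,\dots,p\}$ such that $Y_{2p-j}(x)$ and $Y_{5p+j}(x)$ are convex bodies and $\hat V_{5p+j}\le e^{\varepsilon_0(2p-j)}\hat V_{2p-j}$. If there is none, set $j(x)=0$.
3. If $j(x)+\mathrm{Lap}(1/\varepsilon_0)<p/2$, return $\mathtt{FAIL}$.
4. Return $\mathsf{Sample}(\mathbb R^d,5p,\xi)$, using fresh estimates. If $Y_{5p}(x)$ is not a convex body, return $0$ instead.

Appendix A proves the running time and privacy claims of Theorem 1. Appendix B proves its accuracy claim, and Appendix C proves Theorem 2.

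## V. Conclusions and Practical Guidance

The statistical guarantees of Tukey depth mechanisms do not require constructing Tukey regions. For any constant $\gamma>0$, a data-selected set of $2^{O(\gamma d)}$ directions suffices, while data-independent directions can fail when the covariance is poorly conditioned.

Our constants are not optimized, and we make no claim about practical speed. We do not know the best dependence on $\gamma$ in the last term of (2). Our lower bounds apply to $k$-direction mechanisms, not to all algorithms.

## Appendix A. Implementation and Privacy

We first record some consequences of the parameter choices. We have $t\ge\sqrt{d\log(ed)}\ge\log(ed)\ge\Lambda\ge1$. Hence $s\le\min\{d,2t/\Lambda\}$, $H\le n/32$, and
$$\log J\le s\log(em/s)\le\frac{2t}\Lambda\log\frac{33e\Lambda}{\gamma^2}\le9t .$$
Under (2), we have $b\ge n/(4m)$, so $tb\ge\gamma^2n/132$ and $p=\Omega(\gamma^2n/\Lambda)=\Omega(n/d)$. For any prescribed constant $C'$, taking $C$ large and $c$ small therefore gives
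$$tb\ge8t+2\lambda,\qquad a+7p\le N/5,\qquad \eta n\le p,\qquad\varepsilon_0p\ge C'(\Gamma+\lambda).\tag{4}$$

### A. Computational Details

**Lemma 4.** *For every $x$, the number $|D_x|$ is Poisson with mean at most $2Jk$. One can generate $D_x$ with exactly the right law, together with the inequalities (3) for all levels $\ell\le H$, in expected time $e^{O(t)}\lambda\, n\log n$.*

*Proof.* Let $\psi(v)=\frac2b\#\{A:v\in E_A\}$. Then $\int\psi\le2J\omega_d$. If $h_x(v)>H/2$, more than $b/2$ blocks contain a panel nominating $v$, so $\psi(v)>1$. This proves the first claim.

For each nonempty $E_A$, draw a $\mathrm{Poisson}(2k/b)$ number of uniform points from $E_A$. Together these candidates form a Poisson process of intensity $\psi k/\omega_d$. Discard each candidate with $h_x(v)\le H/2$, and keep each other candidate with probability $1/\psi(v)$. By Poisson thinning, the result has the law of $D_x$.

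The expected number of candidates is at most $2Jk$. For each, we compute a block's contribution to $h_x(v)$ by trying all of the at most $(s+1)J$ index sets of size at most $s$. Over all blocks, this costs $bJ^2\,\mathrm{poly}(d)$. Sorting the $N$ projections on $v$ then gives its inequalities. Finally, $\mathrm{poly}(d)\le e^{O(t)}$. ∎

The next lemma uses the construction of Betke and Henk [22].

**Lemma 5.** *With $2d$ linear programs, one can decide whether a polyhedron $S$ is a convex body. If it is, one also obtains an enclosing parallelepiped of volume at most $d^d\,\mathrm{Vol}(S)$, and affine coordinates in which $S$ lies between concentric balls with ratio of radii $2^{O(d)}$.*

*Proof.* For $j=1,\dots,d$, choose a unit vector $u_j$ orthogonal to $z_1,\dots,z_{j-1}$. Find a maximizer $y_j^+$ and a minimizer $y_j^-$ of $\langle u_j,\cdot\rangle$ on $S$, and set $z_j=y_j^+-y_j^-$. If a program is infeasible or unbounded, or if $\langle u_j,z_j\rangle=0$, then $S$ is not a convex body.

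Otherwise, the matrix $(\langle u_j,z_i\rangle)$ is triangular with positive diagonal. The $d$ supporting slabs therefore intersect in a parallelepiped of volume $|\det(z_1,\dots,z_d)|>0$. By convexity, $S$ contains $\frac1d\sum_j[y_j^-,y_j^+]$, whose volume is $d^{-d}$ times as large.

Let $o$ be the center of this inner parallelepiped, and let $o+\sum_iw_iz_i\in S$. The $j$th slab gives $|w_j|\le1+\sum_{i>j}|w_i|$, so $|w_j|\le2^d$. In the coordinates $w$, the set $S$ thus lies between cubes of half-width $1/(2d)$ and $2^d$. ∎

*Proof of Theorem 1, part 2.* Generate the level sets by Lemma 4. There are at most $n$ of them. Apply Lemma 5, (F4) and (F5) to each, with failure probability $\xi/n$ per estimate. A membership query costs $O(d(|D_x|+d))$, and the exponential term in (F4) is $e^{O(t)}$. By (2), the quantities $d$, $\lambda$, $1/\varepsilon$ and $\log(1/\xi)$ are polynomial in $n$. ∎

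**Corollary 6.** *For $\Omega=[-R,R]^d$ and $L=H$, one can sample exactly from $\pi_x$ in expected time $(2d)^{O(d)}\lambda\,n\log n$. This sample has the privacy and accuracy stated for Algorithm 1.*

*Proof.* For each $S_\ell$ of positive volume, let $U_\ell$ be the parallelepiped from Lemma 5. Choose $\ell$ with probability proportional to $c_\ell\mathrm{Vol}(U_\ell)$, and draw $y$ uniformly from $U_\ell$. Accept if $y\in S_\ell$, and otherwise start again. Each trial accepts with probability at least $d^{-d}$, and the accepted point has law $\pi_x$. The proofs below establish privacy and accuracy for $\pi_x$ along the way. ∎

### B. Privacy Guarantees

*Proof of Theorem 1, part 1.* By Lemma 4, we may analyze the algorithms as if they drew all of $\Pi$. Its law does not depend on the data, so it suffices to prove privacy for each fixed $\Pi$. Let $x,x'$ be adjacent.

Accurate estimates change each level's probability by a factor of at most $e^{\varepsilon_0/2}$. So the law $\tilde\pi_x$ of $\mathsf{Sample}$ satisfies
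$$e^{-\varepsilon_0/2}\pi_x(S)-2\xi\le\tilde\pi_x(S)\le e^{\varepsilon_0/2}\pi_x(S)+2\xi\quad\text{for all events }S.\tag{5}$$

*Algorithm 1.* Here $S_H$ is the whole box, so Lemma 3 gives $\pi_x\le e^{2\varepsilon_0}\pi_{x'}$. By (5), $\tilde\pi_x(S)\le e^{3\varepsilon_0}\tilde\pi_{x'}(S)+5\xi$. Let $S$ be the set of points rounded to a given grid point. That point is output with probability
$$(1-e^{-\lambda})\tilde\pi_x(S)+\frac{e^{-\lambda}}{|\mathcal G|}\le e^\varepsilon(1-e^{-\lambda})\tilde\pi_{x'}(S)+(1+\varepsilon)\frac{e^{-\lambda}}{|\mathcal G|}.$$
This is at most $e^\varepsilon$ times its probability under $x'$.

*Algorithm 2.* Fix accurate values of the step 1 estimates in both runs. Inaccurate values add at most $(1+e^\varepsilon)\xi\le4\xi$ to the additive privacy parameter. Let $\tau=e^{-\varepsilon_0p/2}$, which is at most $\delta e^{-\lambda}$ by (4).

If $j\ge2$ qualifies in step 2 for $x$, then
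$$Y_{2p-j}(x)\subseteq Y_{2p-j+1}(x')\subseteq Y_{5p+j-1}(x')\subseteq Y_{5p+j}(x).$$
The four estimates lose a total factor of at most $e^{\varepsilon_0}$, so $j-1$ qualifies for $x'$. By symmetry, $|j(x)-j(x')|\le1$. Thus step 3 is $\varepsilon_0$-private.

If $j(x)=0$, the run on $x$ passes step 3 with probability at most $\tau$. The privacy inequality then holds with parameters $(\varepsilon_0,\tau)$.

Suppose instead that $j(x)\ge1$. Then $\mathrm{Vol}(Y_{5p+1}(x))\le e^{2\varepsilon_0p}\mathrm{Vol}(Y_{2p-1}(x))$, and both volumes are finite and positive. For each $z\in\{x,x'\}$, Lemma 3 shows that $\pi_z$ is well defined and
$$\pi_z(q_z=5p)\le e^{-3\varepsilon_0p}\,\frac{\mathrm{Vol}(Y_{5p}(z))}{\mathrm{Vol}(Y_{2p}(z))}\le e^{-\varepsilon_0p}\le\tau .$$
Let $w_z=e^{-\varepsilon_0q_z}\mathbf 1\{q_z\le5p\}$. Outside $\{q_x=5p\}$ we have $w_x\le e^{\varepsilon_0}w_{x'}$, and the same holds with $x,x'$ exchanged. In particular, $(1-\tau)\int w_{x'}\le e^{\varepsilon_0}\int w_x$. Therefore
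$$\pi_x(S)\le\frac{e^{2\varepsilon_0}}{1-\tau}\pi_{x'}(S)+\tau\le e^{2\varepsilon_0}\pi_{x'}(S)+4\tau .$$
By (5), $\tilde\pi_x(S)\le e^{3\varepsilon_0}\tilde\pi_{x'}(S)+5\tau+5\xi$. Including steps 1 and 3, the privacy parameters are $4\varepsilon_0\le\varepsilon$ and $5\tau+9\xi\le\delta$. ∎

## Appendix B. Accuracy Guarantees

We begin with a weak form of a classical volume bound of Carl–Pajor and Gluskin.

**Lemma 7.** *For unit vectors $\theta_1,\dots,\theta_K$, the set $P_1=\{y:|\langle y,\theta_j\rangle|\le1\text{ for all }j\}$ satisfies*
$$\frac{\mathrm{Vol}(P_1)}{\omega_d}\ge\frac12\left(\frac d{2e\log(4K)}\right)^{d/2}.$$

*Proof.* By a union bound, $\sqrt{2\log(4K)}\,P_1$ has standard Gaussian measure at least $\frac12$. Its volume is thus at least $\frac12(2\pi)^{d/2}$. Now use $\omega_d\le(2\pi e/d)^{d/2}$. ∎

The main step is to locate the level sets on uncorrupted data.

**Lemma 8.** *Let $x\sim\mathcal N(0,\mathbb I)^{\otimes n}$, assume (4), and put $W=\frac{18}{N\sqrt\gamma}B$. With probability at least $1-4e^{-\lambda}$ over $x$ and $\Pi$, there is an origin-symmetric convex body $P$ such that $\mathrm{Vol}(W)/\mathrm{Vol}(P)\le e^{O(d)+\lambda}$ and*
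$$(a+\ell)P\subseteq Y_\ell(x)\subseteq(a+\ell)W\qquad\text{for }\ell=0,\dots,7p .$$

*Proof.* Let $\Pi_0=\Pi\cap e^{-12\gamma}B$. Its expected size is $k_0=e^{8t}(1+\lambda/d)$. Write $\bar v=v/\|v\|$. We define four events, each costing probability at most $e^{-\lambda}$.

*(i) Every $v\in\Pi_0$ has $h_x(v)\ge3H/4$.*

Fix $v\in e^{-12\gamma}B$ and a panel $A$, and let $f=m-s-1\ge30d/\gamma$. By (F1), except with probability $e^{-20t}$,
$$v^\top M_Av\le\|v\|^2f\,e^{2\sqrt{20t/f}}\le fe^{-22\gamma}.$$
Also by (F1),
$$\mathbb E[1/\det M_A]=\prod_{j=0}^{d-1}\frac1{f-j-2}\le(fe^{-\gamma})^{-d}.$$
By Markov's inequality, $(\det M_A)^{1/d}\ge fe^{-21\gamma}$ except with probability $e^{-20t}$. When both bounds hold, $A$ nominates $v$.

So a given block has a panel that fails to nominate $v$ with probability at most $2Je^{-20t}\le e^{-10t}$. The blocks are independent, so this happens in at least $b/4$ of them with probability at most $2^be^{-10tb/4}\le e^{-tb}$. Since $\Pi$ is independent of $x$, the expected number of points violating (i) is at most $k_0e^{-tb}$. By (4), this is at most $e^{-\lambda}$.

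*(ii) For every $y$, some $v\in\Pi_0$ has $\langle y,\bar v\rangle\ge\sqrt\gamma\|y\|/4$.*

For a standard Gaussian vector $\zeta$, the event $\{\zeta_1\ge\sqrt t,\ \sum_{j>1}\zeta_j^2\le2d\}$ has probability at least $e^{-2t}/(2\sqrt{2\pi})\ge e^{-4t}$. On this event, $\zeta_1/\|\zeta\|\ge\sqrt\gamma/2$. Hence a fixed cap $\{\theta:\langle u,\theta\rangle\ge\sqrt\gamma/2\}$ of the unit sphere contains no direction of $\Pi_0$ with probability at most
$$\exp(-k_0e^{-4t})\le e^{-3d\Lambda-\lambda}.$$
Take a union bound over $u$ in a $\sqrt\gamma/4$-net of the sphere, of size at most $(9/\sqrt\gamma)^d\le e^{3d\Lambda}$.

*(iii) $\log|D_x|\le31t+\lambda/d$.*

A Poisson variable of mean $u$ exceeds $2u+\lambda$ with probability at most $e^{-\lambda}$. Outside this event, Lemma 4 gives $|D_x|\le4Jk+\lambda\le5Jk$.

*(iv) For all $v\in D_x$ and $z\in\mathbb R$, we have $\big|\#\{i\in\mathcal I:\langle x_i,\bar v\rangle<z\}-N\Phi(z)\big|\le a/2$.*

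The set $D_x$ is independent of $(x_i)_{i\in\mathcal I}$. Given (iii), fact (F2) bounds the failure probability by $2|D_x|e^{-32(t+\lambda)}\le e^{-\lambda}$.

Now assume (i)–(iv), and set
$$P=\{y:|\langle y,\bar v\rangle|\le1/N\text{ for all }v\in D_x\}.$$
Let $y\in(a+\ell)P$. By (iv) and $\Phi'\le0.4$, each count in (3) is at most $N/2+0.4(a+\ell)+a/2$. So $y\in Y_\ell(x)$.

Conversely, let $y\in Y_\ell(x)$ with $\ell\le7p<H/4$. By (i), condition (3) applies to every $v\in\Pi_0$. With (iv) and (4), it gives
$$\Phi(\langle y,\bar v\rangle)-\tfrac12\le1.5(a+\ell)/N\le0.3 .$$
Since $\Phi$ is increasing and $\Phi(z)-\frac12\ge z/3$ on $[0,1]$, we get $\langle y,\bar v\rangle\le4.5(a+\ell)/N$. By (ii), $y\in(a+\ell)W$.

Finally, Lemma 7 and (iii) give
$$\frac{\mathrm{Vol}(W)}{\mathrm{Vol}(P)}\le2\left(\frac{648e\,(33t+\lambda/d)}{t}\right)^{d/2}\le e^{O(d)+\lambda}.\qquad∎$$

*Proof of Theorem 1, part 3.* Let $x$ be the clean sample and $x'$ its corruption. Change coordinates by $y\mapsto\Sigma^{-1/2}(y-\mu)$. By Lemma 3, we may assume the event of Lemma 8 in these coordinates. Write $q=q_x$, $Y_\ell=Y_\ell(x)$ and $r=\lfloor\eta n\rfloor\le p$. Lemma 3 also gives $|q_{x'}-q|\le r$.

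*Growth of the level sets.* Let $\Omega$ be the transformed domain, and let $\nu(S)=\mathrm{Vol}(S\cap\Omega)$. We have $Q\subseteq\Omega\subseteq3Q$, where $Q=\Sigma^{-1/2}[-R/2,R/2]^d$ for Algorithm 1 and $Q=\mathbb R^d$ for Algorithm 2.

Let $u\ge u'>0$. Since $u'P\subseteq uW$, the usual packing argument covers $uW$ by at most $3^d\,\mathrm{Vol}(uW)/\mathrm{Vol}(u'P)$ translates of $u'P$. By (F3), each translate has $\nu$-measure at most
$$\mathrm{Vol}(u'P\cap3Q)\le3^d\,\mathrm{Vol}(u'P\cap Q)\le3^d\nu(u'P).$$
Thus, for some $\Delta=O(d)+\lambda$,
$$\nu(uW)\le e^\Delta(u/u')^d\,\nu(u'P).\tag{6}$$
Take $u=a+\ell$ and $u'=a$, and recall that $a\ge28d/\varepsilon_0$. This gives
$$\nu(Y_\ell)\le e^{\Delta+\varepsilon_0\ell/28}\,\nu(Y_0)\qquad\text{for }\ell=0,\dots,7p.\tag{7}$$

*The PTR check passes.* In Algorithm 2, we have $Y_0\subseteq Y_p(x')\subseteq Y_{6p}(x')\subseteq Y_{7p}$. By (7) and (4), accurate estimates satisfy
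$$\hat V_{6p}/\hat V_p\le e^{\varepsilon_0/2+\Delta+\varepsilon_0p/4}\le e^{\varepsilon_0p}.$$
So $j(x')=p$, and the check fails with total probability at most $\xi+\tau\le2e^{-\lambda}$.

*Scores above $7p$.* In Algorithm 2, we have $q\le6p$ on the support of $\pi_{x'}$.

In Algorithm 1, the assumption $\Sigma\succeq\mathbb I$ gives $\Omega\subseteq2R\sqrt d\,B\subseteq nR\sqrt d\,W$. Apply (6) with $u=nR\sqrt d$ and $u'=p$, and recall that $n/p=O(d)$. Then, by (4),
$$\pi_{x'}(q>7p)\le\frac{e^{-6\varepsilon_0p}\,\nu(\Omega)}{e^{-2\varepsilon_0p}\,\nu(Y_p)}\le e^{-4\varepsilon_0p+\Delta+O(d\log(2dR))}\le e^{-\lambda}.$$

*Scores up to $7p$.* In both algorithms, the normalizing constant of $\pi_{x'}$ is at least $e^{-\varepsilon_0r}\nu(Y_0)$. Write $e^{-\varepsilon_0q}=\int_q^\infty\varepsilon_0e^{-\varepsilon_0u}\,du$. For any $w\ge0$, (7) gives
$$\pi_{x'}(w<q\le7p)\le e^{2\varepsilon_0r}\int_w^\infty\varepsilon_0e^{-\varepsilon_0u}\,\frac{\nu(q\le\min\{u,7p\})}{\nu(Y_0)}\,du\le2e^{2\varepsilon_0r+\Delta-\varepsilon_0w/2}.$$
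For $w=4r+2(\Delta+\lambda)/\varepsilon_0$, the right side is $2e^{-\lambda}$.

*Conclusion.* A draw $y$ from $\pi_{x'}$ has $q(y)\le\min\{w,7p\}$ except with probability $3e^{-\lambda}$. By Lemma 8, its Mahalanobis error is then at most
$$\frac{18(a+w)}{N\sqrt\gamma}=O\left(\sqrt{\frac{d+\lambda/\gamma}n}+\frac{d+\lambda}{\sqrt\gamma\,\varepsilon n}+\frac\eta{\sqrt\gamma}\right).$$
This is at most $\alpha/2$ when $C$ is large and $c$ is small. Rounding in Algorithm 1 adds at most $1/n\le\alpha/2$, since $\Sigma\succeq\mathbb I$.

By (5), the implemented sampler misses this bound with probability at most $6e^{-\lambda}$. Lemma 8 fails with probability at most $4e^{-\lambda}$. Step 1 of Algorithm 1, or the check in Algorithm 2, adds at most $2e^{-\lambda}$. The total is $12e^{-\lambda}<\beta$. ∎

## Appendix C. Lower Bounds on the Number of Directions

*Proof of Theorem 2.* Let the data come from $\mathcal N(0,\Sigma)$ with $\Sigma\preceq R^2\mathbb I$. Let $D'$ consist of $D$ and the $d$ coordinate vectors, and put
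$$P=\{y:|\langle y,v\rangle|\le\sqrt{v^\top\Sigma v}\text{ for all }v\in D'\},\qquad B_\Sigma=\{y:\|y\|_\Sigma\le1\}.$$
Then $B_\Sigma\subseteq P\subseteq[-R,R]^d$.

Halfspaces have VC dimension $d+1$. So, with probability at least $0.99$, every halfspace count is within $O(\sqrt{nd})$ of its mean. On this event, for any $\rho\in(0,1]$, we have $q\le O(\sqrt{nd})+\rho n$ on $\rho P$. Since $q\ge0$, the output law $\pi$ satisfies
$$\pi(uB_\Sigma)\le e^{\varepsilon(O(\sqrt{nd})+\rho n)}\left(\frac u\rho\right)^d\frac{\mathrm{Vol}(B_\Sigma)}{\mathrm{Vol}(P)}\qquad\text{for all }u>0.\tag{8}$$

*(a)* Take $\Sigma=\mathbb I$ and $\rho=d/(\varepsilon n)\le1$. As $n\le d/\varepsilon^2$, the exponential factor in (8) is $e^{O(d)}$. By Lemma 7, the right side is at most $0.01$ when $u$ is a small enough constant multiple of $\rho\sqrt{d/\log(k+d)}$.

*(b)* Draw a uniform unit vector $\theta$, and set $\Sigma=R(\mathbb I-\theta\theta^\top)+\theta\theta^\top$. A fixed unit vector lies within distance $\varphi$ of the line $\mathbb R\theta$ with probability $O_d(\varphi^{d-1})$. The set $D'$ is independent of $\theta$. So, for some $\varphi=\Omega_d(R^{-1/4})$, with probability at least $0.99$ every $v\in D'$ has $v^\top\Sigma v\ge R\varphi^2$.

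Then $P$ contains the point $\sqrt R\,\varphi\,\theta$, whose Mahalanobis norm is $\Omega_d(R^{1/4})$. As $P$ is convex and contains $B_\Sigma$, we get $\mathrm{Vol}(P)/\mathrm{Vol}(B_\Sigma)=\Omega_d(R^{1/4})$. With $\rho=n^{-1/2}$ and $u=1$, inequality (8) gives
$$\pi(B_\Sigma)\le O_d\big(e^{O(\sqrt{nd})}\,n^{d/2}R^{-1/4}\big).$$
This tends to zero because $n=o(\log^2R)$. So the error exceeds $1$ with probability at least $0.98-o(1)$ on average over $\theta$, and hence for some fixed $\theta$. ∎
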